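# Exponential Smoothed Complexity of the k-Means Algorithm with Mahalanobis Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

The k-means algorithm has polynomial smoothed complexity for the squared Euclidean distance (Arthur et al. 2009). Whether this extends to Bregman divergences, with no restriction on their curvature, has been open even for Mahalanobis distances. We show that it does not. For a suitable diagonal Mahalanobis distance, $n$ independent samples from a single spherical Gaussian admit, with high probability, initial centers from which the algorithm makes $2^{n^{\Omega(1)}}$ iterations. The bound holds at every noise level, and it shows that a polynomial dependence on the condition number is unavoidable. We also give smooth separable Bregman divergences for which a perturbed instance needs $2^{\Omega(n)}$ iterations from centers that are fixed in advance.

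## 1 Introduction

We study the number of iterations that the k-means algorithm makes on noisy data. The algorithm alternates between assigning each point to its nearest center and moving each center to the mean of its points, and it can be run with any Bregman divergence (Banerjee et al. 2005). In the worst case it is exponentially slow (Arthur and Vassilvitskii 2006, Vattani 2011). Its speed in practice was explained by (Arthur et al. 2009), which proves that for the squared Euclidean distance a small Gaussian perturbation of the data makes the expected length of the longest run polynomial. That paper asks what happens for other Bregman divergences.

For $n$ points, $k$ clusters, dimension $d$ and noise level $\sigma$, (Manthey and Röglin 2013) gives the bounds $\mathrm{poly}(n^{\sqrt k},1/\sigma)$ and $k^{kd}\,\mathrm{poly}(n,1/\sigma)$, with further factors that depend on the divergence. Even for a Mahalanobis distance $(x-y)^\top A(x-y)$, a polynomial bound is known only when the eigenvalues of $A$ are polynomially related. The survey (Blömer et al. 2016) singles out the unrestricted Mahalanobis case as open.

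In this paper we settle that case in the negative. In Section 3 we build a slow instance in which the parts working at different scales use different coordinates. In Section 4 we show that an adequate copy of this instance is hidden in pure Gaussian noise, which gives our main result (Theorem 6). In Section 5 we reduce the number of clusters, and we show that for non-quadratic divergences the initial centers need not depend on the data.

Several of our tools have earlier sources. Gadgets that restart a smaller gadget drive the worst-case bounds cited above, and symmetric threshold networks with exponential transients appear in (Goles and Olivos 1981, Goles and Martínez 1989). Extra coordinates that cancel within each cluster were used in (Arthur and Vassilvitskii 2006) to reduce the spread of a worst-case instance. Second moment arguments for multidimensional random subset sums appear in (Dyer and Frieze 1989, Becchetti et al. 2022). A superpolynomial smoothed lower bound for a different local search method, 3-FLIP for maximum cut, is proved in (Michel and Scott 2023). Our proofs are self-contained apart from standard tail bounds.

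In contrast to the earlier lower bounds for k-means, our main result gives the adversary no control over the points: the unperturbed instance consists of $n$ copies of one point. The difficulty is that the noise in the heavily weighted coordinates is exponentially larger than anything in the lightly weighted ones. We overcome it by choosing clusters in which this noise cancels and stays cancelled during the whole run.

## 2 The Bregman k-Means Algorithm

For a differentiable strictly convex function $\varphi$ on $\mathbb R^d$, the Bregman divergence is

$$D_\varphi(x,\mu)\triangleq\varphi(x)-\varphi(\mu)-\langle x-\mu,\nabla\varphi(\mu)\rangle .$$

If $\varphi(x)=x^\top Ax$ with $A$ positive definite, we get the Mahalanobis distance $D_A(x,\mu)=(x-\mu)^\top A(x-\mu)$. The method is shown in Algorithm 1. The runs that we construct have no ties and no empty clusters, so the conventions for these cases do not matter.

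---

**Algorithm 1** Bregman k-means

1: Given: a finite set $X\subset\mathbb R^d$ and $k$ initial centers
2: **repeat**
3: $\quad$ assign each $x\in X$ to the center $\mu$ that minimizes $D_\varphi(x,\mu)$
4: $\quad$ replace each center by the mean of its points
5: **until** the assignment is the same as in the previous iteration

---

Let $T(X,k)$ be the largest number of iterations over all choices of initial centers. In the smoothed model, an adversary fixes $n$ points in $[0,1]^d$, and $X$ is obtained by adding an independent $\mathcal N(0,\sigma^2I)$ vector to each. The *smoothed complexity* is the largest value of $\mathbb E\,T(X,k)$ that the adversary can achieve. The initial centers may depend on $X$, as they may in the upper bounds cited above.

### 2.1 The Objective Function

Neither step of Algorithm 1 increases the total divergence from the points to their centers. Smoothed upper bounds are proved by showing that this objective is unlikely to decrease very slowly.

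Running the algorithm with $D_A$ on $X$ is the same as running the Euclidean algorithm on $A^{1/2}X$. Translating or rescaling $X$, or rescaling $A$, does not change $T(X,k)$. The relevant parameter of $A$ is therefore its condition number. In Euclidean terms, the nearest center to a point $y$ is the one that maximizes

$$\mathrm{sc}(y,\mu)\triangleq 2\langle y,\mu\rangle-\|\mu\|^2=\|y\|^2-\|y-\mu\|^2. \qquad (1)$$

This score ignores every coordinate in which $\mu$ vanishes, however much that coordinate of $y$ contributes to the objective.

## 3 A Specific Slow Instance

In this section we define a network of binary units that counts to $2^L$, and then simulate it with weighted Euclidean k-means. We fix $\Lambda=10^4$ and $s=\Lambda^{5/2}$. No attempt is made to optimize constants.

### 3.1 The Counter

Each level $i\in\{0,\dots,L+1\}$ has five units $r_i,b_i,f_i,q_i,a_i$, with ranks $5i+4,\,5i+3,\,5i+2,\,5i+1,\,5i$ respectively. A unit $u$ holds a bit $\beta_u$ and has strength $\omega_u=\Lambda^{\mathrm{rank}(u)}$, so that $\omega_{a_i}=s^{2i}$. We write the state of a level as the string of its five bits. Level $0$ is frozen in the state $11111$, and level $L+1$ is frozen in $10010$. The other units are *free*.

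For each level $i\le L$ we define five affine forms. The name of a unit stands for its bit, and a superscript $+$ refers to level $i+1$.

$$\begin{aligned}
F_r&=r+2q^+-\tfrac32\\
F_b&=b+r+2q^+-3\\
F_f&=f+2b+2q^+-\tfrac72\\
F_q&=q-2b+2f+2q^+-\tfrac32\\
F_a&=a+f+q+3q^++(b^+-f^++a^+)-5
\end{aligned}$$

Each form $F_v$ involves only $v$ and units of higher rank. Let $\alpha_{vu}$ be the coefficient of $u$ in $F_v$. The *field* of a free unit $u$ is

$$\Phi_u\triangleq\omega_uF_u+\sum_{v:\ \mathrm{rank}(v)<\mathrm{rank}(u)}\alpha_{vu}\,\omega_v\,\beta_v+\theta_u, \qquad (2)$$

where $\theta_{b_i}=2\omega_{q_i}-\frac12s^{2i-2}$, $\theta_{a_i}=-\frac12s^{2i-2}$, and $\theta_u=0$ otherwise. All free bits start at $0$. In each step, all free units simultaneously take the value $1$ if their field is positive and $0$ otherwise.

**Lemma 1** *At all times, every free unit $u$ of level $i$ has $|\Phi_u|\ge\frac12s^{2i-2}$. The vector $\beta$ changes in each of the first $5(2^L-1)$ steps.*

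**Proof** We maintain the following invariant for $1\le i\le L$. Level $i$ is in one of the six states in the table below, and if level $i+1$ is in $S_2$ or $S_5$ then level $i$ is in $S_5$.

The term $b^+-f^++a^+$ equals $1$ when level $i+1$ is in $S_2$ or $S_5$, and equals $0$ in the other four states. Hence, when $q^+=1$, the forms take these values:

| State | $F_r$ | $F_b$ | $F_f$ | $F_q$ | $F_a$ |
|---|---|---|---|---|---|
| $S_0=00000$ | $1/2$ | $-1$ | $-3/2$ | $1/2$ | $-2$ |
| $S_1=10010$ | $3/2$ | $0$ | $-3/2$ | $3/2$ | $-1$ |
| $S_2=11010$ | $3/2$ | $1$ | $1/2$ | $-1/2$ | $-1$ |
| $S_3=11100$ | $3/2$ | $1$ | $3/2$ | $1/2$ | $-1$ |
| $S_4=11110$ | $3/2$ | $1$ | $3/2$ | $3/2$ | $0$ |
| $S_5=11111$ | $3/2$ | $1$ | $3/2$ | $3/2$ | $1$ or $2$ |

When $q^+=0$, the columns decrease by $2,2,2,2,3$, and all entries are negative.

The terms of (2) other than $\omega_uF_u$ have total absolute value at most $12\omega_u/\Lambda$. So if $F_u\ne0$, then $\Phi_u$ has the sign of $F_u$ and $|\Phi_u|\ge\omega_u/4$. At the two zero entries of the table, (2) gives exactly

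$$\Phi_u=s^{2i-2}\left(a_{i-1}-\tfrac12\right).$$

This proves the bound on the fields and gives the transitions. If $q^+=0$, the level goes to $S_0$. If $q^+=1$, it advances from $S_j$ to $S_{j+1}$, except that it stays in $S_5$, and it waits in $S_1$ and $S_4$ until the level below is in $S_5$.

Suppose level $i+1$ is in $S_2$ or $S_5$ after a step. Before the step it was in $S_1$, $S_4$ or $S_5$, with level $i$ in $S_5$. These three states have $q=1$, so level $i$ is still in $S_5$. The invariant is therefore preserved.

Let $T_i$ be the time that level $i$ takes to go from $S_0$ to $S_5$ while $q_{i+1}=1$. We have $T_1=5$. For $i\ge2$, the steps $S_0\to S_1$ and $S_3\to S_4$ each put level $i-1$ in $S_0$, whatever its earlier state. After each of them, level $i$ waits with $q_i=1$ for $T_{i-1}$ steps. Hence $T_i=2T_{i-1}+5$, and level $L$ first reaches $S_5$ at time $5(2^L-1)$. The network is deterministic, so it cannot have reached a fixed point earlier. ∎

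The couplings in (2) are symmetric. For a free unit $u$ of level $i$ we can write

$$\Phi_u=\sum_{v\text{ free}}J_{uv}\beta_v+c_u,\qquad c_u=O(s^{2i}), \qquad (3)$$

where $c_u$ does not depend on $\beta$, $J_{uu}=\omega_u$, and $J_{uv}=J_{vu}=\alpha_{vu}\omega_v$ when $v$ has lower rank than $u$.

### 3.2 The Weighted Instance

We use $20$ coordinates for each level $0,\dots,L$. For free units $u,v$, put $G_{uv}=J_{uv}/2$ if they are on the same level and $G_{uv}=-J_{uv}$ otherwise. We first construct vectors $z_u$ with $\langle z_u,z_v\rangle=G_{uv}$.

For each pair of free units with $\mathrm{rank}(v)<\mathrm{rank}(u)$ and $\alpha_{vu}\neq0$, reserve one coordinate on the level of $v$. This takes at most $14$ coordinates per level. In that coordinate, give $z_v$ the entry $\sqrt{\omega_v}/10$ and give $z_u$ the entry $10\,G_{uv}/\sqrt{\omega_v}$. The inner products of distinct vectors are now correct.

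A unit $u$ is coupled to at most six units of higher rank, and the sum of $\alpha_{vu}^2$ over units $v$ of lower rank is at most $26$. So the squares of the entries given to $z_u$ add up to at most

$$\frac{6\,\omega_u}{100}+\frac{2600\,\omega_u}{\Lambda}<\frac{\omega_u}{2}=G_{uu}.$$

One private coordinate on the level of $u$ makes up the difference.

Each level $j$ still has an unused coordinate. Let $h_j$ be $s^j$ times its unit vector. The instance consists of the following points, which we call *prototypes*:

- for $0\le j\le L$, the anchor $h_j$, with level $j$ and a large integer weight $N$;
- for each free unit $u$ of level $i$, the following point, with level $i$ and weight $1$:

$$p_u=\left(1+N^{-1/2}\tau_u\right)h_i+\tfrac{s^2+1}{2}\,h_{i-1}+N^{1/4}z_u .$$

The numbers $\tau_u$ are chosen below. A bit vector $\beta$ defines clusters $C_0,\dots,C_L$. The anchor $h_j$ is always in $C_j$. For $u$ of level $i$, the point $p_u$ is in $C_i$ if $\beta_u=1$ and in $C_{i-1}$ if $\beta_u=0$.

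Let $Z_j$ be the sum of $z_v$ over $p_v\in C_j$, and write $\ell(\cdot)$ for the level. For $u$ of level $i$, with sums over free units,

$$\langle z_u,Z_i-Z_{i-1}\rangle=\sum_{\ell(v)=i}G_{uv}(2\beta_v-1)+\sum_{\ell(v)=i+1}G_{uv}(1-\beta_v)-\sum_{\ell(v)=i-1}G_{uv}\beta_v .$$

This has the same linear part as (3). We can therefore choose $\tau_u=O(1)$, independent of $N$, so that for all $\beta$

$$\tau_us^{2i}+\langle z_u,Z_i-Z_{i-1}\rangle=\Phi_u. \qquad (4)$$

#### 3.2.1 Analysis of the Weighted Instance

We show that k-means follows the counter, and that each comparison is won by a margin proportional to the scale at which it takes place.

**Lemma 2** *There are absolute constants $N$ and $\gamma>0$ with the following property. Let $\mu_0,\dots,\mu_L$ be the weighted means of the clusters at some time in the run of the counter. If a prototype $p$ of level $i$ belongs to $C_{j^*}$ at the next time, then for all $j\ne j^*$*

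$$\mathrm{sc}(p,\mu_{j^*})-\mathrm{sc}(p,\mu_j)\ge\gamma\, s^{2\max(i,j)} .$$

**Proof** In this proof the constants in $O(\cdot)$ do not depend on $N$. Put $M_j=s^{2\max(i,j)}$. Besides its anchor, $C_j$ contains at most ten prototypes, of levels $j$ and $j+1$. Hence

$$\mu_j-h_j=N^{-3/4}Z_j+O(s^j/N),\qquad \|Z_j\|=O(s^j).$$

Let $z=z_u$ if $p=p_u$, and let $z=0$ if $p$ is an anchor. Since $p-h_j=N^{1/4}z+O(\sqrt{M_j})$, we get

$$\begin{aligned}\mathrm{sc}(p,\mu_j)-\mathrm{sc}(p,h_j)&=2\langle p-h_j,\mu_j-h_j\rangle-\|\mu_j-h_j\|^2\\&=2N^{-1/2}\langle z,Z_j\rangle+O(N^{-3/4}M_j).\end{aligned} \qquad (5)$$

In particular, this difference is $O(N^{-1/2}M_j)$. The scores against the anchors are

$$\mathrm{sc}(h_i,h_i)=s^{2i},\qquad \mathrm{sc}(p_u,h_{i-1})=s^{2i},\qquad \mathrm{sc}(p_u,h_i)=s^{2i}+2N^{-1/2}\tau_us^{2i},$$

and $\mathrm{sc}(p,h_j)=-s^{2j}$ in all other cases. For large $N$, this gives a margin of at least $M_j/2$ in every required comparison except the one between $\mu_i$ and $\mu_{i-1}$ for $p=p_u$. For that comparison, (4) and (5) give

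$$\mathrm{sc}(p_u,\mu_i)-\mathrm{sc}(p_u,\mu_{i-1})=2N^{-1/2}\Phi_u+O(N^{-3/4}s^{2i}).$$

By Lemma 1, for a large enough constant $N$ this has the sign of $\Phi_u$ and absolute value at least $\frac12N^{-1/2}s^{2i-2}$. So $\gamma=\frac12N^{-1/2}s^{-2}$ works. ∎

From now on $N$ is fixed. There are $6L+1$ prototypes, whose weights $w_p$ add up to $W=(L+1)N+5L$. A prototype of level $i$ has norm $O(s^i)$ and is supported on levels $i-1$ and $i$. The center $\mu_j$ has norm $O(s^j)$ and vanishes above level $j+1$. In Lemma 2 we always have $j^*\le i$.

## 4 The Gaussian Instance

In this section we find the weighted instance inside a Gaussian sample. Throughout, $L$ is sufficiently large. We add $L$ *guard* coordinates, to which we give level $2L$ and in which all prototypes vanish. The dimension is now $d=21L+20$. Let $A_L$ be the diagonal matrix with entry $s^{2j}$ at each coordinate of level $j$. Its condition number is $s^{4L}$.

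For a prototype $p$, put $\hat p=A_L^{-1/2}p$. The entries of $\hat p$ are $O(1)$. They vanish outside the at most $40$ coordinates of levels $\ell(p)-1$ and $\ell(p)$, which we call the *window* of $p$.

Let $\eta\le1/10$ be a small positive constant, let $\varepsilon=s^{-5L}$, and let $1\le\rho\le L$. A *copy* of the weighted instance is a family of disjoint sets $X_p\subset\mathbb R^d$, with $|X_p|=mw_p$ for a common integer $m\ge1$, such that:

- (a) $\|x-\rho\hat p\|_\infty\le\eta\rho$ for every $x\in X_p$;
- (b) the mean of $X_p$ has absolute value at most $\varepsilon$ in each coordinate of level above $\ell(p)$.

Exponential precision is required only of the means, and the individual points may be very noisy.

### 4.1 Analysis of the Gaussian Instance

We first show that a copy behaves like the original.

**Lemma 3** *If the constant $\eta$ is small enough, Algorithm 1 with $D_{A_L}$ follows the run of the counter on any copy, when started from the means of the $L+1$ initial clusters. Each set $X_p$ moves as a whole, in the same way as $p$.*

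**Proof** Map each $x\in X_p$ to $A_L^{1/2}x/\rho=p+\xi$ and use Euclidean distances. By (a), for $j\le L+1$ the part of $\xi$ on levels at most $j$ has norm at most $5\eta s^j$. Also $\|\xi\|\le\sqrt d\,s^{2L}$. By (b), the mean of $\xi$ over $X_p$ has norm at most $\sqrt d\,s^{-3L}$ on the levels above $\ell(p)$.

Suppose the clusters are correct at some time. Since $C_j$ contains only prototypes of levels $j$ and $j+1$, its actual center is $\mu_j+\zeta_j+\zeta_j'$, where $\zeta_j$ vanishes above level $j+1$ and

$$\|\zeta_j\|\le5\eta s^{j+1},\qquad\|\zeta'_j\|\le\sqrt d\,s^{-3L}.$$

Take a point $p+\xi$ with $\ell(p)=i$. By (1), its score against $\mu_j+\zeta_j$ depends only on the part of $\xi$ on levels at most $j+1$. Therefore

$$\mathrm{sc}(p+\xi,\mu_j+\zeta_j)=\mathrm{sc}(p,\mu_j)+O\big(\eta\,s^{2\max(i,j)}\big).$$

Adding $\zeta_j'$ to the center changes the score by $O(\sqrt d\,s^{2L}\cdot\sqrt d\,s^{-3L})=o(1)$. For small $\eta$, the errors for $j$ and for $j^*\le i$ together are less than the margin in Lemma 2. So the next assignment is correct, and the lemma follows by induction. ∎

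A sample will contain many points that are not in the copy. The guard coordinates keep them out of the way. Write $x^g$ for the guard part of $x$, and call a set $X$ *separated* if all distinct $x,x'\in X$ satisfy

$$\tfrac78L\le\|x^g\|^2\le\tfrac98L,\qquad\|x^g-x'^g\|^2\ge\tfrac74L .$$

We have $\Pr(|\chi^2_L-L|>L/8)\le2e^{-L/512}$. Hence $n$ points with independent standard normal guard coordinates are separated except with probability at most $2n^2e^{-L/512}$.

**Lemma 4** *If $X$ is separated and contains a copy, then $T(X,k)\ge2^L$ for $D_{A_L}$ and $k=|X|-mW+L+1$.*

**Proof** Start with the $L+1$ centers of Lemma 3, and put one more center on each point outside the copy. Suppose the clusters are as intended at some time. By (b), the guard coordinates of the first $L+1$ centers are at most $\varepsilon$ in absolute value. So the divergence from a point of the copy to any of these centers is at most

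$$s^{4L}\left(\sqrt{9L/8}+\varepsilon\sqrt L\right)^2+O(\rho^2s^{2L})<\tfrac74Ls^{4L}.$$

Its divergence to each additional center is at least $\frac74Ls^{4L}$. A point outside the copy has divergence zero to its own center, and by separation it has positive divergence to all others. Hence the additional clusters remain singletons, and the copy evolves as in Lemma 3. By Lemma 1 there are at least $5(2^L-1)\ge2^L$ iterations. ∎

The next lemma supplies condition (b).

**Lemma 5** *Let $d\ge2$, $m\ge3$ and $0<\varepsilon\le1$ satisfy $m-1\ge d\ln m$ and $2^m\ge(2\sqrt m/\varepsilon)^d$. Let $B=\lceil d\ln m\rceil$ and $1\le d'\le d$. With probability at least $1/22$, a sample of $mB$ independent standard Gaussian vectors in $\mathbb R^{d'}$ contains $m$ vectors whose sum lies in $[-\varepsilon,\varepsilon]^{d'}$.*

**Proof** See Appendix A.

For our $d$ and $\varepsilon$, the hypotheses hold with $m=C_1L^2$, where $C_1$ is a large integer constant. Put

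$$Q=mB\lceil\ln^2L\rceil=O(L^3\log^3L),$$

so that $(6L+1)Q<L^5$. A *pool* for $p$ is a list of $Q$ random points whose coordinates of level above $\ell(p)$ are independent and standard normal.

Split a pool into $\lceil\ln^2L\rceil$ parts of size $mB$, and apply Lemma 5 to these coordinates in each part. By the Chernoff bound, at least $N\ge w_p$ parts succeed, except with probability $\exp(-\Omega(\ln^2L))$. The union of the $m$-element subsets from $w_p$ successful parts satisfies (b). So if every prototype has a pool, then

$$\Pr\big(\text{each pool contains a set }X_p\text{ of size }mw_p\text{ satisfying (b)}\big)\ge1-O(L^{-2}). \qquad (6)$$

**Theorem 6** *There is an absolute constant $C$ such that the following holds for all large $L$ and all $n$ with $L^C\le n\le2^{L/C}$. Let $X$ consist of $n$ independent samples from $\mathcal N(x_0,\sigma^2I)$ in dimension $d=21L+20$, for any $x_0$ and any $\sigma>0$. Let $k=n-mW+L+1$. Then, for the Mahalanobis distance $D_{A_L}$,*

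$$\Pr\big(T(X,k)\ge2^L\big)\ge1-1/L .$$

*In particular, for every $\sigma>0$, the smoothed complexity of k-means over Mahalanobis distances is $2^{n^{\Omega(1)}}$.*

**Proof** By translation and scaling we may assume that $x_0=0$ and $\sigma=1$. Let $t=4\sqrt{\ln L}$ and $\rho=t/\eta$.

Reserve a separate batch of $\lfloor n/(6L+1)\rfloor$ samples for each prototype $p$. A point of this batch *qualifies* if it is within $t$ of $\rho\hat p$ in every coordinate of the window of $p$. There are at most $40$ such coordinates, and each target is $O(\sqrt{\ln L})$. So a point qualifies with probability at least $L^{-C_2}$, for an absolute constant $C_2$. If $C\ge C_2+6$, the expected number of qualifying points in a batch is $\Omega(L^5)$. By the Chernoff bound, every batch has at least $Q$ of them, except with probability $O(L^{-2})$. Take the first $Q$ as the pool for $p$.

The selection looks only at window coordinates. Conditioned on these, all other coordinates of the selected points are independent and standard normal, so (6) applies. There are at most $dL^5$ such coordinates, and each exceeds $t$ in absolute value with probability at most $2L^{-8}$. Hence, except with probability $O(L^{-2})$, all points in the pools satisfy (a), and $X$ contains a copy.

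If $C$ is large, $X$ is also separated, except with probability $2n^2e^{-L/512}=O(L^{-2})$. A union bound and Lemma 4 prove the first claim. For the second, take $L=\lfloor n^{1/C}\rfloor$. ∎

Equivalently, ordinary Euclidean k-means has exponentially long runs on samples from the single Gaussian $\mathcal N(0,A_L)$. The theorem also shows that the eigenvalue restriction in the known polynomial bound cannot be relaxed to any superpolynomial one.

**Corollary 7** *There is an absolute constant $C'$ such that the following holds for all large $n$, all $\sigma>0$ and all $\kappa$ with $n^{C'}\le\kappa\le2^{n^{1/C'}}$. For some $k\le n$, a Mahalanobis distance of condition number at most $\kappa$ in dimension $O(\log\kappa)$ has smoothed complexity at least $\kappa^{1/C'}$.*

**Proof** Take $L=\lfloor\log\kappa/(4\log s)\rfloor$. For large $C'$ we have $L^C\le n\le2^{L/C}$ and $(1-1/L)2^L\ge\kappa^{1/C'}$. Now apply Theorem 6. ∎

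## 5 Extensions of the Lower Bound

In this section the adversary is allowed to place the unperturbed points.

### 5.1 Fewer Clusters

In Theorem 6 the number of clusters is close to $n$. This is not essential.

**Theorem 8** *There is an absolute constant $c>0$ such that the following holds for all large $L$, all $n$ with $L^5\le n\le2^L$, and all $0<\sigma\le c/\sqrt{\ln n}$. There are $n$ points in $[0,1]^d$ and a number $k\le L^5$ for which the perturbed set satisfies $T(X,k)\ge2^L$ under $D_{A_L}$, with probability at least $1-1/L$.*

**Proof** Put the origin at the center of the cube and measure lengths in units of $\sigma$. Let $t=4\sqrt{\ln n}$ and $\rho=t/\eta=O(\sqrt L)$. Place $Q$ points at $\rho\hat p$ for each prototype $p$. Place the remaining points, called *extra*, at the vector equal to $\rho$ in the guard coordinates and $0$ elsewhere. All these points lie in the cube if $c$ is small.

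The perturbed points near each $\rho\hat p$ form a pool. Except with probability $O(L^{-2})$, no noise coordinate exceeds $t$ in absolute value, the event in (6) holds, and the union of the pools is separated. Initialize the pools as in Lemma 4, and add one center at the mean of the extra points. This uses $k=(6L+1)Q-mW+L+2\le L^5$ centers.

The guard coordinates of extra points and of their mean lie in $[0.9\rho,1.1\rho]$. Those of pool points and of their means lie in $[-0.1\rho,0.1\rho]$. The divergence between a point and a center of different kinds is therefore at least $0.64\rho^2Ls^{4L}$. For a point and a center of the same kind it is at most $0.04\rho^2Ls^{4L}+O(\rho^2s^{2L})$. So the extra cluster never changes, and the run of Lemma 4 is unaffected. ∎

Taking $L=\lfloor n^{1/5}\rfloor$ gives $2^{\lfloor n^{1/5}\rfloor}$ iterations. Taking $L=\lceil\ln^2n\rceil$ gives a superpolynomial bound with only polylogarithmically many clusters and dimensions.

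### 5.2 Initial Centers Fixed in Advance

The initial centers above depend on the sample because of condition (b). A non-quadratic divergence can make that condition unnecessary.

**Theorem 9** *There is an absolute constant $c>0$ such that, for every large $L$, there exist a separable, strictly convex $C^\infty$ function $\varphi$ in dimension $20(L+1)$, a list of $n=\Theta(L)$ points in the unit cube, and $L+1$ fixed initial centers with the following property. For every $\sigma\le c/\sqrt{\ln n}$, Algorithm 1 makes at least $2^L$ iterations on the perturbed points, with probability at least $1-1/n$.*

**Proof** Omit the guard coordinates and take $w_p$ copies of each $\hat p$, so that $n=W$. Write $\hat\mu_j=A_L^{-1/2}\mu_j$, and use the initial values of these vectors as initial centers. A translation and a rescaling by a constant put the points in the unit cube. We apply the same change of variables to $\varphi$, so we may work in the present coordinates. Let $\eta$ be a small constant. For small $c$, with probability at least $1-1/n$, no noise coordinate exceeds $\eta$ in absolute value.

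Choose an even $C^\infty$ function $\psi$ with $\psi(0)=0$ and $0<\psi''\le2$, such that $\psi''=\eta s^{-2L}$ on $[-\eta,\eta]$ and $\psi''=2$ outside $[-2\eta,2\eta]$. Then $|\psi'(v)-2v|\le4\eta$ and $|\psi(v)-v^2|\le4\eta|v|$. With $l$ ranging over the coordinates, let

$$\varphi(x)=\sum_l s^{2\ell(l)}\psi(x_l).$$

The nearest center to $x$ is the center $v$ that maximizes

$$\sum_l s^{2\ell(l)}\big[\psi(v_l)+(x_l-v_l)\psi'(v_l)\big]. \qquad (7)$$

Suppose the clusters are correct at some time. Let $x$ be a perturbed copy of $\hat p$, and let $v$ be the center of cluster $j$. Then $\|x-\hat p\|_\infty\le\eta$ and $\|v-\hat\mu_j\|_\infty\le\eta$.

On levels at most $j+1$, the bracket in (7) equals $2\hat p_l\hat\mu_{jl}-\hat\mu_{jl}^2+O(\eta)$. On higher levels we have $\hat\mu_{jl}=0$ and $|v_l|\le\eta$, so the bracket is $O(\eta s^{-2L})$. Hence (7) equals $\mathrm{sc}(p,\mu_j)+O(\eta s^{2j})$. For small $\eta$, Lemma 2 shows that the next assignment is correct. Induction and Lemma 1 complete the proof. ∎

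## 6 Conclusion

We showed that the polynomial smoothed complexity of k-means does not extend to all Mahalanobis distances. Exponentially long runs exist even on a sample from one Gaussian, and any general upper bound must grow as a power of the condition number. For other smooth separable divergences, exponentially long runs occur from centers chosen before the perturbation.

Our Mahalanobis bounds use a dimension that grows with $n$, and they establish the existence of bad initial centers without finding them efficiently. They leave open whether a bound independent of the condition number holds in fixed dimension, or under random seeding.

## Appendix A. Small Sums of Gaussian Vectors

**Proof of Lemma 5** Arrange the vectors in $m$ bins of size $B$. A *selection* takes one vector from each bin, and it is *good* if its sum lies in $[-\varepsilon,\varepsilon]^{d'}$. Let $Y$ be the number of good selections, and put

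$$V=\left(\frac{2\varepsilon}{\sqrt{2\pi m}}\right)^{d'}\ge\left(\frac{\varepsilon}{2\sqrt m}\right)^{d}\ge2^{-m}.$$

The sum of a fixed selection has law $\mathcal N(0,mI)$. Since $m\ge d$, the selection is good with probability

$$P\ge V\exp\left(-\frac{d'\varepsilon^2}{2m}\right)\ge e^{-1/2}V .$$

As $B\ge2$, it follows that $\mathbb EY=B^mP\ge e^{-1/2}$.

Consider two selections that agree in $j<m$ bins. In each coordinate their sums are jointly Gaussian, with variance $m$ and correlation $j/m$. Bounding the joint density by its maximum, the probability that both are good is at most

$$V^2\left(1-\frac{j^2}{m^2}\right)^{-d'/2}\le eP^2\left(1-\frac jm\right)^{-d/2}\le eP^2e^{\lambda j},\qquad\lambda=\frac{d\ln m}{2(m-1)}\le\frac12 .$$

The last inequality holds because $-\ln(1-j/m)$ is convex on $[0,m-1]$, with values $0$ and $\ln m$ at the endpoints.

For two independent uniformly random selections, the number $H$ of agreements is binomial with parameters $m$ and $1/B$. Hence

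$$\mathbb E\,e^{\lambda H}=\left(1+\frac{e^\lambda-1}{B}\right)^m\le e^{2\lambda m/B}\le e^2 .$$

Pairs of identical selections contribute $\mathbb EY$ to $\mathbb EY^2$, so $\mathbb EY^2\le e^3(\mathbb EY)^2+\mathbb EY$. By the Cauchy–Schwarz inequality,

$$\Pr(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac1{e^3+e^{1/2}}>\frac1{22}. \qquad ∎$$
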